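# Measuring Transfers

Claude

*Autonomous unpublished manuscript*

## Kan Defects of Persistent Homology Determine Conditional Entropy and Nothing More

**Abstract.** How much can the topology of a learned representation reveal about prediction on unseen data? A recent transfer criterion compares the persistent homology of pooled data with the left Kan extension of the persistent homology of its classes. We determine what these invariants know about the population. Take the expected number of degree-zero classes killed by the comparison on $m$ sample points, and sum it over $m$ with the weights $1/(m(m-1))$. As the scale tends to zero, the sum converges to the conditional entropy of the label, which is the least held-out cross-entropy of any classifier. This holds for every Borel law on a separable metric space if and only if the kissing numbers of the space are bounded at small scales. We then prove the converse. Two prediction problems can be approximated by representations whose source and target invariants have identical distributions if and only if they have the same class probabilities and the same conditional entropy. This remains true when persistent homology is replaced by any isometry invariant, and it extends to every finite family of parts of a task. In particular, representations with identically distributed invariants can have linear probe accuracies arbitrarily close to $0$ and to $1$.

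**Keywords.** Kan extensions, persistent homology, transfer learning, conditional entropy, identifiability

## 1 Introduction

A transfer score is computed on a sample, but it is consulted for a decision about unseen data. Melodia (2026) proposes a structural score. A change of task is a functor $J$, the persistent homology of the source parts is a functor $F$, and $\operatorname{Lan}_JF$ is compared with the invariant $G$ observed on the target. For a merge of labelled clouds, the degree-zero discrepancy is $0$ when the sample admits a Lipschitz margin above the freezing scale, and $\infty$ otherwise (Melodia, 2026, Theorem 6.3). That paper proves nothing about populations, and on pretrained image models its score fails to follow the accuracy of a linear probe. The failure could lie in the chosen distance, or the invariants could lack the information altogether.

We settle this question by determining the information that the invariants contain. Let $Z$ be a random feature vector with label $Y$. For a labelled sample $S_m$ of size $m$, let $\kappa_t(S_m)$ be the dimension at scale $t$ of the kernel of the degree-zero comparison $\operatorname{Lan}_JF\Rightarrow G$, where $J$ merges all classes. For every law of $(Z,Y)$ with $Z\in\mathbb R^d$ we prove
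$$
\lim_{t\downarrow0}\ \sum_{m=2}^{\infty}\frac{\mathbb E\,\kappa_t(S_m)}{m(m-1)}=H(Y\mid Z).\tag{1.1}
$$
The dimension does not appear, and no density, moment or smoothness is assumed. We also prove that (1.1) exhausts what the source and target invariants can say about prediction.

The paper has three main results.

1. **An entropy formula** (Theorem 3.3). Formula (1.1) holds for all laws on a separable metric space exactly when its kissing numbers are bounded at small scales. At a fixed scale the series gives bounds on held-out losses (Propositions 3.1 and 3.2), and it can be estimated from one sample (Proposition 3.5).
2. **Completeness** (Theorem 4.1). Every linear relation among the parts of a task defines an entropy, which Betti numbers in degree zero compute. Up to arbitrarily small changes of the prediction problems, these entropies and the class probabilities are the only obstructions to giving two problems the same invariants. Higher degrees, and even the isometry classes of the parts, add no obstruction.
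3. **The identifiable risks** (Corollaries 5.1 and 5.2). The invariants determine a Bayes risk if and only if it is a linear combination of these entropies and the class probabilities. Accuracy is not of this form.

The closest results on the limits of topological inference concern a single unlabelled density $f$. Vishwanath et al. (2024) show that thermodynamic limits of Betti numbers depend only on the law of $f(Z)$. Fleckenstein and Hellmer (2024) prove a converse for bounded densities and Čech Euler characteristic curves, from which it follows that those curves determine differential entropy. Our question is which properties of a prediction problem are fixed by the shapes of several overlapping parts. We allow arbitrary Borel laws, and our indistinguishable pairs agree in distribution at every finite sample size.

On the side of estimation, Chao et al. (2013) express the entropy of a discrete law through its species accumulation curve, and for finitely supported laws (1.1) reduces to their identity. Nearest-neighbour estimators of entropy go back to Kozachenko and Leonenko (1987), and Gao et al. (2017) treat mixed laws. For densities, the proportion of bichromatic edges in a minimum spanning tree converges to a quadratic functional of the posterior (Henze and Penrose, 1999). This functional bounds the Bayes error (Berisha et al., 2016), and such edges are also used in transferability scores (Tang et al., 2026). Entropy and logarithmic loss have axiomatic characterisations (Baez et al., 2011, Jiao et al., 2015), and entropy classifies states under approximate reversible catalysis (Wilming, 2021). Theorem 4.1 resembles the last result in form, with a different equivalence and a different proof.

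Several ingredients are borrowed. Section 3 uses the Mecke equation and the random-order proof of the Caro–Wei bound (Alon and Spencer, 2016). Section 4 uses the switching components of discrete tomography (Hajdu and Tijdeman, 2001) and the description of sums of ridge functions by differential operators (Diaconis and Shahshahani, 1984).

## 2 The Transfer Criterion on a Population

**Conventions.** The space $(X,d)$ is a separable metric space with closed balls $B(x,t)$. Measures on $X$ are finite Borel measures, and $|\alpha|$ is the total mass of $\alpha$. Logarithms are natural, and $0\log0=0$. The label set $C$ is finite. For $v\in\mathbb R^C$ and $U\subseteq C$ put $v(U)=\sum_{c\in U}v_c$. For $v\geq0$ put $|v|=v(C)$ and
$$
h(v)=|v|\log|v|-\sum_cv_c\log v_c .
$$
The function $h$ is continuous, homogeneous of degree one and nondecreasing in each variable. On the probability simplex $\Delta\subseteq\mathbb R^C$ it is Shannon entropy.

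Two points of a finite cloud $P$ are **adjacent** at scale $t$ if their distance is at most $t$. Repeated points are allowed. We write $\beta_t(P)$ for the number of components of this graph. For a fixed $T>0$, the module $\operatorname{PH}^T_q(P)$ is the homology in degree $q$, over a fixed field, of the frozen Vietoris–Rips filtration $\operatorname{VR}_{\min\{t,T\}}(P)$. Thus $\beta_t(P)=\dim\operatorname{PH}^T_0(P)_t$ for $0\le t\leq T$.

**Labelled Laws.** A **labelled measure** is a family $\mu=(\mu_c)_{c\in C}$ of measures on $X$ whose sum $\bar\mu$ has mass at most one. Its **posterior** is $\eta=(d\mu_c/d\bar\mu)_c:X\to\Delta$, and
$$
H(\mu)=\int h(\eta)\,d\bar\mu=-\sum_c\int\log\eta_c\,d\mu_c .
$$
If $|\bar\mu|=1$ we call $\mu$ a **labelled law**. It is then the law of a pair $(Z,Y)$, and $H(\mu)=H(Y\mid Z)$.

The **experiment** $\pi_\mu$ of a labelled law is the distribution of $\eta(Z)$ on $\Delta$ (Blackwell, 1951). Its mean is the vector of class probabilities. It records the prediction problem without the geometry, since the Bayes risk of a bounded loss $\ell$ is $\int\varphi\,d\pi_\mu$ for the continuous function $\varphi(v)=\inf_a\sum_cv_c\ell(c,a)$. The **Bayes accuracy** is $\int\max_cv_c\,d\pi_\mu(v)$.

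**The Defect.** Let $J$ merge clouds $(P_c)_{c\in C}$ into $P=\bigcup_cP_c$. In degree zero the extension is $\bigoplus_c\operatorname{PH}^T_0(P_c)$, and its comparison with $\operatorname{PH}^T_0(P)$ is onto (Melodia, 2026, Proposition 2.2 and Remark 6.4). At a scale $0<t\leq T$ the kernel therefore has dimension
$$
\kappa_t\bigl((P_c)_c\bigr)=\sum_c\beta_t(P_c)-\beta_t(P)\geq0 .
$$
We call this number the **Kan defect** and use the formula for all $t>0$. The discrepancy frozen at $t$ records only whether it vanishes.

For a measure $\alpha$, let $\Pi^\alpha$ be a Poisson process on $X\times(0,\infty)$ with intensity $\alpha\otimes ds$. The second coordinate is an arrival time, and $\Pi^\alpha_s$ is the cloud of points that have arrived by time $s$. Superposing independent processes adds their intensities. The **Mecke equation** states that a Poisson process $\Pi$ with intensity $\lambda$ satisfies
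$$
\mathbb E\sum_{x\in\Pi}f(x,\Pi\setminus x)=\int\mathbb Ef(x,\Pi)\,\lambda(dx)
$$
for measurable $f\geq0$ (Last and Penrose, 2017, Theorem 4.1).

**Definition 2.1.** The **cumulative defect** of a labelled measure $\mu$ at scale $t>0$ is
$$
\operatorname{Def}_t(\mu)=\int_0^\infty\mathbb E\,\kappa_t\bigl((\Pi^{\mu_c}_s)_c\bigr)\,\frac{ds}{s^2}\in[0,\infty],
$$
where the processes $\Pi^{\mu_c}$ are independent.

This integral is the series in (1.1), and it is additive along composite merges.

**Lemma 2.2.** Let $t>0$.

1. **Series.** Let $\mu$ be a labelled law, and let $P^m_c$ be the cloud of points with label $c$ among $m$ independent draws. For every $U\subseteq C$,
$$
\operatorname{Def}_t\bigl((\mu_c)_{c\in U}\bigr)=\sum_{m\geq2}\frac{\mathbb E\,\kappa_t\bigl((P^m_c)_{c\in U}\bigr)}{m(m-1)} .
$$
2. **Grouping.** Every labelled measure $(\mu_1,\dots,\mu_r)$ satisfies
$$
\operatorname{Def}_t(\mu_1,\dots,\mu_r)=\operatorname{Def}_t(\mu_1,\mu_2)+\operatorname{Def}_t(\mu_1+\mu_2,\mu_3,\dots,\mu_r),
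$$
and $H$ satisfies the same identity.

*Proof.*

1. **Series.** By time $s$ exactly $m$ labelled points have arrived with probability $e^{-s}s^m/m!$, and they are then independent draws from $\mu$. The defect vanishes for $m\leq1$. For $m\geq2$ one has $\int_0^\infty e^{-s}s^{m-2}\,ds/m!=1/(m(m-1))$.
2. **Grouping.** The identity holds for $\kappa_t$ on clouds and for $h$ on vectors, because the terms for the first two classes together cancel. Integrate, using superposition for $\operatorname{Def}_t$ and the homogeneity of $h$ for $H$. ∎

**Parts and Relations.** A **family of parts** is a set $\mathcal U$ of at least two distinct nonempty subsets of $C$. The part $U$ carries the measure $\mu_U=\sum_{c\in U}\mu_c$ and the cloud $P^m_U=\bigcup_{c\in U}P^m_c$. A **relation** is a vector $w\in\mathbb R^{\mathcal U}$ with $\sum_Uw_U\mathbf 1_U=0$, and its **entropy** is the function
$$
h_w(v)=-\sum_{U\in\mathcal U}w_U\,v(U)\log v(U).
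$$

For a merge, that is a surjection $J:C\to B$ of discrete tasks, the parts are the singletons and the fibres. The relations are spanned by one vector for each $b\in B$, namely the sum of the singletons in $J^{-1}b$ minus the fibre. The integral of its entropy against $\pi_\mu$ is $\mathbb P(JY=b)\,H(Y\mid Z,JY=b)$. For a gluing of two sets, the label says in which sets a point lies, and the relation is the Mayer–Vietoris relation $\mathbf 1_{U_1}+\mathbf 1_{U_2}-\mathbf 1_{U_1\cap U_2}-\mathbf 1_C=0$.

**Definition 2.3.** Fix $\mathcal U$ and $T$. Let $\mu$ and $\mu'$ be labelled laws on Euclidean spaces with the same class probabilities.

1. They are **indistinguishable** if the following holds for every $n$ and every $U\in\mathcal U$ of positive probability. The sequence of barcodes of $(\operatorname{PH}^T_q)_{q\geq0}$ has the same distribution for $n$ independent draws from $\mu_U/|\mu_U|$ as for $n$ independent draws from $\mu'_U/|\mu'_U|$.
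2. They are **congruent** if they live on the same space and, for every $U\in\mathcal U$, some isometry of that space carries $\mu_U$ to $\mu'_U$.

Congruent laws are indistinguishable, and they stay so if persistent homology is replaced by any isometry invariant of clouds. For a merge whose source and target clouds are sampled independently, indistinguishable laws give the pair $(F,G)$ the same distribution up to isomorphism. No score computed from $J$, $F$ and $G$ can then separate them.

**Example 2.4.** Let $C=\{1,2\}$ and $\mathcal U=\{\{1\},\{2\},C\}$. On the vertices of an equilateral triangle place the class masses
$$
\mu:\ \tfrac19(1,1),\ \tfrac19(2,2),\ \tfrac19(3,0),\qquad\quad\mu':\ \tfrac19(2,0),\ \tfrac19(3,1),\ \tfrac19(1,2).
$$
In units of $1/9$, both laws have the masses $\{1,2,3\}$ in the first class, $\{0,1,2\}$ in the second and $\{2,3,4\}$ in total. Hence they are congruent. Both have conditional entropy $\frac23\log2$, but their Bayes accuracies are $6/9$ and $7/9$.

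## 3 Kan Defect and Conditional Entropy

Near a point where a class has posterior $p$, that class arrives at $p$ times the rate of the pooled cloud. Its components grow as those of the pooled cloud do, with a delay of $\log(1/p)$ in logarithmic time. The cumulative defect averages this delay, so the local geometry cancels.

**Proposition 3.1.** Let $\mu$ be a labelled measure on $X$ and let $t>0$.

1. **Held-Out Loss.** The classifier $q_c(z)=\mu_c(B(z,t))/\bar\mu(B(z,t))$ satisfies
$$
H(\mu)\leq-\sum_c\int\log q_c\,d\mu_c\leq2\operatorname{Def}_t(\mu).
$$
2. **Lipschitz Posteriors.** Let $L,R>0$. If the $\eta_c$ are positive and $|\log\eta_c(z)-\log\eta_c(z')|\leq\min\{L\,d(z,z'),R\}$ for all $c,z,z'$, then
$$
|\operatorname{Def}_t(\mu)-H(\mu)|\leq Lt\Bigl(1+\log^+\frac R{Lt}\Bigr).
$$

*Proof.*

1. **Cluster Times.** Add a point $z$ to $\Pi^\alpha_s$, and let $n^\alpha_s(z)$ be the size of its component, counted with multiplicity. For $k\geq1$ put
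$$
\tau^\alpha_k(z)=\inf\{s\mid n^\alpha_s(z)>k\},\qquad\omega_k=\frac1{k(k+1)} .
$$
The number of components of a cloud is the sum, over its points, of the reciprocal size of their component. Since $1/n=\sum_{k\geq n}\omega_k$, the Mecke equation gives
$$
\mathbb E\beta_t(\Pi^\alpha_s)=s\sum_k\omega_k\int\mathbb P\bigl(s<\tau^\alpha_k(z)\bigr)\,\alpha(dz).
$$

2. **An Exact Formula.** Realise $\Pi^{\bar\mu}$ as the superposition of the $\Pi^{\mu_c}$, so that $\tau^{\mu_c}_k\geq\tau^{\bar\mu}_k$. By separability, almost every $z$ has $\bar\mu(B(z,t))>0$. For such $z$, the time $\tau^{\bar\mu}_k(z)$ lies between the first arrival in $X$ and the $k$-th arrival in $B(z,t)$, so its logarithm is integrable. Apply the first step to each $\mu_c$ and to $\bar\mu=\sum_c\mu_c$, subtract, and integrate against $ds/s^2$. Tonelli's theorem gives
$$
\operatorname{Def}_t(\mu)=\sum_c\sum_k\omega_k\int e_{c,k}\,d\mu_c,\qquad e_{c,k}(z)=\mathbb E\log\frac{\tau^{\mu_c}_k(z)}{\tau^{\bar\mu}_k(z)}\geq0 .\tag{3.1}
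$$

3. **The First Term.** The time $\tau^\alpha_1(z)$ is exponential with rate $\alpha(B(z,t))$. Hence $e_{c,1}=-\log q_c$. Since $\omega_1=\frac12$, dropping the terms with $k\geq2$ gives the upper bound in (1). The lower bound is Gibbs' inequality.

4. **Locality.** One has $n^\alpha_s(z)>k$ iff $z$ forms a connected set with some $k$ points of the cloud. Such a set lies in $B(z,kt)$, so $\tau^\alpha_k(z)$ depends only on the arrivals in this ball. It does not increase when points are added, and multiplying $\alpha$ by $a>0$ divides it by $a$ in distribution. If $0<a\leq\eta_c\leq b$ on $B(z,kt)$, then $\tau^{\mu_c}_k(z)$ therefore lies stochastically between $\tau^{\bar\mu}_k(z)/b$ and $\tau^{\bar\mu}_k(z)/a$. It follows that $-\log b\leq e_{c,k}(z)\leq-\log a$.

5. **Summation.** Under the hypothesis of (2), the previous step gives $|e_{c,k}+\log\eta_c|\leq\min\{Lkt,R\}$. The $\omega_k$ sum to one, and $\sum_{k>u}\omega_k\leq\min\{1,1/u\}$ for $u>0$. By (3.1),
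$$
|\operatorname{Def}_t(\mu)-H(\mu)|\leq\sum_k\omega_k\min\{Lkt,R\}\leq Lt\int_0^{R/(Lt)}\min\{1,1/u\}\,du,
$$
which proves (2). ∎

Both bounds are free of the dimension. For features on a unit sphere whose posterior is the softmax of a linear head with weights of norm at most $W$, one may take $L=2W$ and $R=4W$.

To reach measurable posteriors we must control the effect of relabelling a small mass. The **kissing number** $\nu_t$ of $X$ is the supremum of the sizes of finite sets that lie in a closed ball of radius $t$ and have pairwise distances greater than $t$. On subsets of a $d$-dimensional normed space, a comparison of volumes gives $\nu_t\leq3^d$. The next statement is a population counterpart of the margin bound of Melodia (2026, Theorem 6.3).

**Proposition 3.2.** Let $(\alpha,\gamma)$ be a labelled measure with two classes, let $\nu_t<\infty$, and let $g:X\to\mathbb R$ be $L$-Lipschitz. With the logistic losses $\ell_\pm=\log(1+e^{\mp g})$,
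$$
\operatorname{Def}_t(\alpha,\gamma)\leq(1+\nu_te^{Lt})\Bigl(\int\ell_+\,d\alpha+\int\ell_-\,d\gamma\Bigr).
$$
In particular,
$$
\operatorname{Def}_t(\alpha,\gamma)\leq(1+\nu_t)\,h(|\alpha|,|\gamma|).\tag{3.2}
$$

*Proof.* Write $B_x=B(x,t)$, $P=\Pi^\alpha_s$ and $Q=\Pi^\gamma_s$.

1. **Witnessing Pairs.** Let $A_s$ count the components of $P$ that are adjacent to $Q$, and let $A'_s$ count the components of $Q$ that are adjacent to $P$. All other components are also components of the union, so $\kappa_t(P,Q)\leq A_s+A'_s$.

   For a component $K$ counted by $A_s$, let $y$ be the earliest point of $Q$ adjacent to $K$, and let $x$ be the earliest point of $K\cap B_y$. Then $y$ is the earliest point of $Q\cap B_x$. Since $P\cap B_x\subseteq K$, the point $x$ is the earliest point of $P\cap B_x\cap B_y$. Distinct components give distinct pairs $(x,y)$.

2. **Counting the Pairs.** Put $a=\alpha(B_x\cap B_y)$ and $b=\gamma(B_x)$. Both are positive for $\alpha\otimes\gamma$-almost every adjacent pair. For $b$ this follows from Fubini's theorem. For $a$ it holds because, for fixed $y$, almost every $x\in B_y$ lies in the support of $\alpha|_{B_y}$. The Mecke equation, applied to both processes, gives
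$$
\mathbb EA_s\leq\iint_{d(x,y)\leq t}\frac{1-e^{-sa}}a\cdot\frac{1-e^{-sb}}b\ \alpha(dx)\,\gamma(dy).
$$

3. **Integration over Time.** One has $\int_0^\infty(1-e^{-sa})(1-e^{-sb})\,ds/s^2=h(a,b)$, since both sides vanish on the axes and have the mixed derivative $1/(a+b)$. As $e^{-\ell_+}+e^{-\ell_-}=1$, Gibbs' inequality gives $h(a,b)\leq a\ell_+(x)+b\ell_-(x)$. For adjacent points $\ell_-(x)\leq e^{Lt}\ell_-(y)$, because $\log(1+\lambda u)\leq\lambda\log(1+u)$ for $\lambda\geq1$ and $u\geq0$. Hence
$$
\int_0^\infty\mathbb EA_s\,\frac{ds}{s^2}\leq\iint_{d(x,y)\leq t}\Bigl(\frac{\ell_+(x)}b+e^{Lt}\,\frac{\ell_-(y)}a\Bigr)\alpha(dx)\,\gamma(dy).
$$

4. **The Kissing Number.** Integrating over $y$ bounds the first term by $\int\ell_+\,d\alpha$. For fixed $y$, the Mecke equation shows that $\int_{B_y}\alpha(dx)/a$ is the expected number of arrivals $x\in B_y$ of $\Pi^\alpha$ that are the earliest in $B_x\cap B_y$. No two such arrivals are adjacent, so there are at most $\nu_t$ of them. The second term is thus at most $\nu_te^{Lt}\int\ell_-\,d\gamma$.

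   Exchanging the classes and the sign of $g$ bounds the contribution of $A'_s$, and the sum of the two bounds is the claim. The constant $g=\log(|\alpha|/|\gamma|)$ gives (3.2), which is trivial if one of the masses vanishes. ∎

The two propositions give the entropy formula, and the kissing number is exactly the condition that it needs.

**Theorem 3.3.** For a separable metric space $X$ the following are equivalent.

1. **Geometry.** $\limsup_{t\downarrow0}\nu_t<\infty$.
2. **Entropy Formula.** Every labelled measure $\mu$ on $X$, with any finite label set, satisfies $\lim_{t\downarrow0}\operatorname{Def}_t(\mu)=H(\mu)$.

If they fail, some labelled law with two classes has $H(\mu)=0$ and $\limsup_{t\downarrow0}\operatorname{Def}_t(\mu)=\infty$.

*Proof.*

1. **Continuity in the Labels.** Assume (1), and let $\nu_t\leq\nu<\infty$ for all small $t$. By Lemma 2.2(2) it suffices to treat two classes. Fix a measure $\lambda$ with $|\lambda|\leq1$, and for measurable $p:X\to[0,1]$ put $D_t(p)=\operatorname{Def}_t(p\lambda,(1-p)\lambda)$.

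   Let $\int|p-p'|\,d\lambda\leq\varepsilon$, and put $p_0=\min\{p,p'\}$ and $\rho=(p-p_0)\lambda$. Grouping the three measures $p_0\lambda$, $\rho$ and $(1-p)\lambda$ in two ways gives
$$
\operatorname{Def}_t(p_0\lambda,\rho)+D_t(p)=\operatorname{Def}_t(\rho,(1-p)\lambda)+D_t(p_0).
$$
By (3.2) all four terms are finite, and the two that involve $\rho$ lie in $[0,(1+\nu)h(1,\varepsilon)]$. The same argument applies to $p'$. So for all small $t$,
$$
|D_t(p)-D_t(p')|\leq2(1+\nu)\,h(1,\varepsilon).\tag{3.3}
$$

2. **Approximation.** Bounded Lipschitz functions are dense in $L^1(\lambda)$. Given $p$ and $\varepsilon$, we can therefore take $p'$ Lipschitz with values in a compact subinterval of $(0,1)$. Proposition 3.1(2) gives $D_t(p')\to\int h(p',1-p')\,d\lambda$ as $t\downarrow0$. As $\varepsilon\to0$ this integral tends to $\int h(p,1-p)\,d\lambda$ by uniform continuity of $h$, and the bound in (3.3) tends to zero. This proves (2).

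3. **Large Stars.** Suppose that (1) fails. There are scales $t_j\to0$, centres $o_j$ and finite sets $S_j\subseteq B(o_j,t_j)$ with pairwise distances greater than $t_j$ and $|S_j|\to\infty$. Pass to a subsequence in which $(o_j)$ has at most one accumulation point in $X$, and delete this point from every $S_j$. Each remaining point then lies outside $B(o_l,2t_l)$ for all large $l$.

   Starting from $\varepsilon_1=\frac14$, choose a further subsequence inductively, deleting from each set the centres chosen before it, such that
$$
M_j:=|S_j|\geq e^{j/\varepsilon_j},\qquad B(o_j,2t_j)\cap S_i=\varnothing\ \ (i<j),\qquad\varepsilon_{j+1}=\frac{\varepsilon_j}{2M_j}.
$$
Since $M_j\geq2$, also $o_j\notin S_j$. Let $\alpha_j$ be the uniform measure of mass $\varepsilon_j$ on $S_j$, and put $\alpha=\sum_j\alpha_j$ and $\gamma=\sum_j\varepsilon_j\delta_{o_j}$. Add mass to $\gamma$ at $o_1$ until $|\alpha|+|\gamma|=1$. The two measures are mutually singular, so $H(\alpha,\gamma)=0$.

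4. **Divergence.** Fix $j$ and let $1/\varepsilon_j\leq s\leq M_j/\varepsilon_j$. Consider the event that $\Pi^\gamma_s$ contains $o_j$ and that all $\Pi^{\alpha_l}_s$ with $l>j$ are empty. It is independent of $\Pi^{\alpha_j}$, and its probability is at least $(1-e^{-1})e^{-1}>\frac15$, because $\sum_{l>j}\varepsilon_l\leq\varepsilon_j/M_j$.

   On this event, every occupied site of $S_j$ is a separate component of $\Pi^\alpha_s$ at scale $t_j$, and all these components are adjacent to $o_j$. So the defect is at least the number of occupied sites, whose expectation is $M_j(1-e^{-s\varepsilon_j/M_j})\geq s\varepsilon_j/2$. Therefore
$$
\operatorname{Def}_{t_j}(\alpha,\gamma)\geq\frac{\varepsilon_j}{10}\int_{1/\varepsilon_j}^{M_j/\varepsilon_j}\frac{ds}s=\frac{\varepsilon_j\log M_j}{10}\geq\frac j{10}.\qquad∎
$$

Condition (1) holds in every doubling space and every ultrametric space, and it fails in infinite-dimensional Hilbert space. Together with Lemma 2.2(1), the theorem proves (1.1). It extends to all relations by linearity.

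**Corollary 3.4.** Let $X$ satisfy the conditions of Theorem 3.3, let $\mu$ be a labelled law on $X$, and let $w$ be a relation among the parts in $\mathcal U$. Then
$$
\lim_{t\downarrow0}\ \sum_{m\geq2}\frac1{m(m-1)}\Bigl(\sum_{U\in\mathcal U}w_U\,\mathbb E\beta_t(P^m_U)\Bigr)=\int h_w\,d\pi_\mu,
$$
and the series over $m$ converges absolutely for small $t$.

*Proof.* Since $w$ is a relation, $\sum_Uw_U\sum_{c\in U}x_c=0$ for all real numbers $x_c$. Taking $x_c=\beta_t(P^m_c)$ and $x_c=v_c\log v_c$ gives
$$
\sum_Uw_U\beta_t(P^m_U)=-\sum_Uw_U\kappa_t\bigl((P^m_c)_{c\in U}\bigr),\qquad h_w(v)=-\sum_Uw_Uh\bigl((v_c)_{c\in U}\bigr).
$$
Apply Lemma 2.2(1) and Theorem 3.3 to each $U$. The cumulative defects are finite for small $t$ by (3.2) and grouping. ∎

For a merge $J$, the sum of the fibre relations gives $H(Y\mid Z,JY)$. The additivity of defects along composite merges thus becomes the chain rule of conditional entropy.

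The expectations can be estimated from the subsamples of one sample.

**Proposition 3.5.** Let $\mu$ be a labelled law such that the support of $\bar\mu$ contains at most $K_t$ points with pairwise distances greater than $t$. Given $n$ independent draws, let $\hat\kappa_m$ be the mean of $\kappa_t$ over their $m$-element subsamples. For $2\leq M\leq n$ and $0<\delta<1$, with probability at least $1-\delta$,
$$
\Bigl|\sum_{m=2}^M\frac{\hat\kappa_m}{m(m-1)}-\operatorname{Def}_t(\mu)\Bigr|\leq\frac{|C|K_t}M+2\sqrt{\frac{M\log(2/\delta)}n}.
$$
With $M=\lceil\sqrt n\rceil$ and $t=1/\log n$, the sum converges almost surely to $H(Y\mid Z)$ for every law of bounded support in every $\mathbb R^d$.

*Proof.* The defect is at most $|C|K_t$, so the terms with $m>M$ in Lemma 2.2(1) sum to at most $|C|K_t/M$.

The mean $\hat\kappa_m$ is a $U$-statistic of order $m$ whose kernel takes values in $[0,m-1]$. By Hoeffding (1963, Section 5),
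$$
\mathbb Ee^{u(\hat\kappa_m-\mathbb E\hat\kappa_m)}\leq e^{u^2\sigma_m^2/2}\quad(u\in\mathbb R),\qquad\sigma_m=\frac{m-1}{2\sqrt{\lfloor n/m\rfloor}}\leq(m-1)\sqrt{\frac m{2n}} .
$$
By Hölder's inequality, the weighted sum satisfies the same bound with the parameter $\sum_{m=2}^M\sigma_m/(m(m-1))\leq\sqrt{2M/n}$. The Chernoff bound gives the inequality. For the last claim use $K_t=O(t^{-d})$, the Borel–Cantelli lemma with $\delta=n^{-2}$, and Theorem 3.3. ∎

## 4 Completeness of the Entropies

By Corollary 3.4, the equality of the entropies in Example 2.4 was forced. We now show that nothing else is forced. The proof is by duality. An obstruction to building congruent laws yields a function on a lattice, whose scaling limit solves a system of differential equations. The homogeneous solutions of that system are the entropies.

Fix a family of parts $\mathcal U$ and put $r=|\mathcal U|\geq2$. Let $\Omega=(0,\infty)^C$, let $\partial_a$ be the derivative in the direction $a\in\mathbb R^C$, and let $E=\sum_cx_c\,\partial/\partial x_c$ be the Euler operator. The system is
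$$
\Bigl(\prod_{U\in\mathcal U}\partial_{a_U}\Bigr)f=0\qquad\text{whenever }a_U\in\mathbb R^C\text{ and }a_U(U)=0\text{ for all }U\in\mathcal U.\tag{4.1}
$$

**Lemma 4.2.** Let $f$ be a real distribution on $\Omega$ that satisfies (4.1) and $Ef=f$. Then $f=h_w+p$ for a relation $w$ and a linear function $p$.

*Proof.*

1. **Isolating a Part.** The indicators of two distinct nonempty sets are linearly independent. So there are vectors $a_{UV}$, for $U,V\in\mathcal U$, with $a_{UV}(U)=1$ for all $V$ and $a_{UV}(V)=0$ for $V\neq U$. Put $Q_U=\prod_V\partial_{a_{UV}}$, an operator of order $r$.

   By (4.1), the distribution $Q_Uf$ is killed by every $\partial_a$ with $a(U)=0$. It is also homogeneous of degree $1-r$. Hence $g=x(U)^{r-1}Q_Uf$ is killed by these $\partial_a$ and by $E$. The operator $E-x(U)\partial_{a_{UU}}$ is a combination of these $\partial_a$ with linear coefficients, and $x(U)>0$ on $\Omega$. So $\partial_{a_{UU}}g=0$ as well, and $g$ is constant.

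2. **Removing the Logarithms.** The operator $Q_U$ kills $x(V)\log x(V)$ for $V\neq U$. It sends $x(U)\log x(U)$ to $(-1)^r(r-2)!\,x(U)^{1-r}$. By the first step there is a vector $w\in\mathbb R^{\mathcal U}$ such that
$$
p=f+\sum_Uw_U\,x(U)\log x(U)
$$
is killed by every $Q_U$. It also satisfies (4.1), since each summand does.

3. **The Remainder Is a Polynomial.** Assign to $\partial_a$ the symbol $\sum_ca_c\xi_c$. Suppose that the symbols of all operators in (4.1) vanish at $\xi\in\mathbb C^C$. Then for some $U$ the vector $\xi$ annihilates the whole hyperplane $\{a\mid a(U)=0\}$, since otherwise all factors could be chosen nonzero. So $\xi=\lambda\mathbf 1_U$, and there the symbol of $Q_U$ equals $\lambda^r$.

   The symbols of the operators that kill $p$ thus have no common zero except the origin. By Hilbert's Nullstellensatz, the ideal they generate contains all monomials of some degree. All derivatives of $p$ of that order vanish on the connected set $\Omega$, so $p$ is a polynomial.

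4. **Homogeneity.** From $Ef=f$ we obtain $(E-1)p=\sum_Uw_U\,x(U)$. The operator $E-1$ multiplies the homogeneous component of degree $j$ by $j-1$. So the left-hand side has no linear component, while the right-hand side is linear. Both vanish. Hence $w$ is a relation, $p$ is linear and $f=h_w+p$. ∎

Let $\Lambda=\mathbb Z_{\geq1}^C$. A **trade** is a finitely supported function $\sigma:\Lambda\to\mathbb R$ such that $\sum_v\sigma(v)f(v)=0$ whenever $f$ is linear or is a function of $v(U)$ for a single $U\in\mathcal U$. An integer trade compares two tables of class masses that have the same column sums and the same multiset of masses in each part, as the tables of Example 2.4 do.

**Lemma 4.3.** Let $\varphi,\varphi':\Delta\to\mathbb R$ be continuous, with homogeneous extensions $\Phi(x)=|x|\varphi(x/|x|)$ and $\Phi'(x)=|x|\varphi'(x/|x|)$. Suppose that $u:\Lambda\to\mathbb R$ satisfies $\Phi\leq u\leq\Phi'$ and $\sum_v\sigma(v)u(v)=0$ for every trade $\sigma$. Then
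$$
\varphi\leq h_w+p\leq\varphi'\quad\text{on }\Delta
$$
for some relation $w$ and some linear function $p$.

*Proof.*

1. **Difference Equations.** Put $\nabla_af=f(\cdot+a)-f$, and let $a_U\in\mathbb Z^C$ satisfy $a_U(U)=0$ for all $U$. The operator $\prod_U\nabla_{a_U}$ kills every function of a single $v(U)$. Since $r\geq2$, it also kills every linear function. Its evaluation at $v$ is therefore a trade whenever all points involved lie in $\Lambda$, and at such $v$ one has $(\prod_U\nabla_{a_U})u(v)=0$.

2. **The Scaling Limit.** On $\Omega$ put $u_n(x)=u(\lceil nx\rceil)/n$, with coordinatewise rounding. Then
$$
\Phi(\lceil nx\rceil/n)\leq u_n(x)\leq\Phi'(\lceil nx\rceil/n),
$$
so the $u_n$ are uniformly bounded on compact sets. A diagonal subsequence converges weak-$*$ in $L^\infty$ of every compact subset of $\Omega$, and its limit $f$ satisfies $\Phi\leq f\leq\Phi'$ almost everywhere.

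   Let $\psi$ be a test function on $\Omega$. For large $n$, the first step shows that $(\prod_U\nabla_{a_U/n})u_n$ vanishes on the support of $\psi$. A change of variables gives
$$
\int u_n\cdot\Bigl(\prod_Un\nabla_{-a_U/n}\Bigr)\psi\,dx=0 .
$$
The second factor converges uniformly to $(-1)^r(\prod_U\partial_{a_U})\psi$, with supports in a fixed compact set. So $f$ satisfies (4.1) for integer vectors. Each hyperplane $\{a\mid a(U)=0\}$ has an integer basis, and multilinearity gives (4.1) in general.

3. **A Homogeneous Solution.** Let $\mathcal S$ be the set of measurable functions on $\Omega$, modulo null sets, that lie between $\Phi$ and $\Phi'$ and satisfy (4.1). It is convex, and it is nonempty by the previous step. Division by $|x|$ identifies it with a bounded and weak-$*$ closed subset of $L^\infty(\Omega)$, so it is compact.

   The maps $f\mapsto f(\lambda\,\cdot)/\lambda$ for $\lambda>0$ are linear and continuous, commute with each other, and preserve $\mathcal S$. The Markov–Kakutani theorem states that a commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point. A fixed point $f\in\mathcal S$ is homogeneous of degree one, so $Ef=f$.

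4. **Identification.** By Lemma 4.2, $f=h_w+p$ almost everywhere. The inequalities $\Phi\leq h_w+p\leq\Phi'$ extend by continuity to the closure of $\Omega$, which contains $\Delta$. ∎

We can now state and prove the main theorem. Limits of experiments are weak limits of probability measures on $\Delta$.

**Theorem 4.1.** Let $\mathcal U$ be a family of parts, let $T>0$ and $d\geq1$, and let $\pi,\pi'$ be probability measures on $\Delta$. The following are equivalent.

1. **Equal Entropies.** The measures $\pi$ and $\pi'$ have the same mean, and $\int h_w\,d\pi=\int h_w\,d\pi'$ for every relation $w$.
2. **Equal Invariants.** The pair $(\pi,\pi')$ is a limit of pairs $(\pi_\mu,\pi_{\mu'})$ with $\mu$ and $\mu'$ indistinguishable.
3. **Fixed Dimension.** It is such a limit with $\mu$ and $\mu'$ indistinguishable laws on $\mathbb R^d$ that have bounded densities and compact supports.
4. **Congruence.** It is such a limit with $\mu$ and $\mu'$ congruent laws on a unit sphere, each of whose posteriors is the softmax of a linear head.

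*Proof.* Each of (3) and (4) implies (2). We show that (2) implies (1), and that (1) implies (3) and (4).

1. **Necessity.** Let $\mu$ and $\mu'$ be indistinguishable. The size of $P^m_U$ has the same binomial distribution under both laws. Given its size, the cloud consists of independent draws from the normalised measure of the part. So $\mathbb E\beta_t(P^m_U)$ is the same under both laws for $0<t\leq T$. Corollary 3.4 gives $\int h_w\,d\pi_\mu=\int h_w\,d\pi_{\mu'}$, and the means agree by definition. These equalities pass to weak limits because $h_w$ is continuous.

2. **The Cone of Tables.** For a finitely supported $A:\Lambda\to[0,\infty)$ put
$$
\rho_A=\sum_vA(v)\,|v|\,\delta_{v/|v|}.
$$
Let $\mathcal K$ be the convex cone of pairs $(\rho_A,\rho_{A'})$ for which $A-A'$ is a trade. Assume (1). We claim that $(\pi,\pi')$ lies in the weak closure of $\mathcal K$.

   Otherwise the separation theorem gives continuous functions $\varphi,\varphi'$ on $\Delta$ with
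$$
\int\varphi\,d\pi>\int\varphi'\,d\pi'\tag{4.2}
$$
whose homogeneous extensions satisfy
$$
\sum_vA(v)\Phi(v)\leq\sum_vA'(v)\Phi'(v)\qquad\text{whenever }A-A'\text{ is a trade}.\tag{4.3}
$$
Taking $A=A'=\delta_v$ shows that $\Phi\leq\Phi'$ on $\Lambda$.

3. **A Function in Between.** On the space of all finitely supported $\sigma:\Lambda\to\mathbb R$ consider the sublinear functional
$$
\Gamma(\sigma)=\sum_v\max\{\sigma(v)\Phi(v),\sigma(v)\Phi'(v)\}=\sum_v\sigma^+(v)\Phi'(v)-\sum_v\sigma^-(v)\Phi(v).
$$
By (4.3) for $(A,A')=(\sigma^-,\sigma^+)$, it is nonnegative on trades. The Hahn–Banach theorem extends the zero functional on the subspace of trades to a linear functional that is dominated by $\Gamma$. Write this functional as $\sigma\mapsto\sum_v\sigma(v)u(v)$. Evaluation at $\pm\delta_v$ gives $\Phi\leq u\leq\Phi'$.

   Lemma 4.3 now yields $\varphi\leq h_w+p\leq\varphi'$. By (1),
$$
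\int\varphi\,d\pi\leq\int(h_w+p)\,d\pi=\int(h_w+p)\,d\pi'\leq\int\varphi'\,d\pi',
$$
which contradicts (4.2). This proves the claim.

4. **Integer Tables.** The pairs $(A,A')$ as above with support in a given finite set form a polyhedral cone defined over $\mathbb Q$, in which the rational points are dense. The measures $\rho_A$ and $\rho_{A'}$ have equal mass, since $|v|$ is linear on $\Lambda$. After clearing denominators, $(\pi,\pi')$ is therefore a limit of pairs $(\rho_A/W,\rho_{A'}/W)$, where $A$ and $A'$ take integer values, $A-A'$ is a trade and $W>0$ is the common mass.

   Fix such a pair, and list the vectors with their multiplicities as $v_1,\dots,v_N$ and $v'_1,\dots,v'_N$. The lists have the same length because a trade annihilates constants, and the same sum because it annihilates linear functions. A trade also annihilates the indicator of each level set of $v(U)$. So for every $U\in\mathcal U$ there is a permutation $g_U$ with
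$$
v'_{g_U(i)}(U)=v_i(U)\qquad(1\leq i\leq N).\tag{4.4}
$$
Define $(I,Y)$ by $\mathbb P(I=i,Y=c)=v_{i,c}/W$, and define $(I',Y')$ in the same way from the second list. They have the same class probabilities, and their experiments are $\rho_A/W$ and $\rho_{A'}/W$.

5. **Congruent Laws.** Put $Z=e_I$ and $Z'=e_{I'}$, where $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$. By (4.4), the permutation matrix of $g_U$ carries $\mu_U$ to $\mu'_U$. The posterior $v_I/|v_I|$ is the softmax of the linear head $s_c(z)=\sum_iz_i\log v_{i,c}$, and likewise for $\mu'$. This proves (4).

6. **Laws in Fixed Dimension.** Let $\xi$ be uniform on $[0,1]^d$ and independent of the indices and labels. Put $Z=(T+2)Ie_1+\xi$ and $Z'=(T+2)I'e_1+\xi$. The experiments are unchanged. The cubes lie more than $T$ apart, so no simplex of the frozen filtration meets two of them, and frozen persistent homology is a direct sum over the cubes.

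   By (4.4), translating the $i$-th cube onto the $g_U(i)$-th turns a sample from the normalised $\mu_U$ into a sample from the normalised $\mu'_U$. This only permutes the summands, in all degrees at once. So the laws are indistinguishable, which proves (3). ∎

## 5 Kan Defect and Classification Accuracy

Call a function $\Theta$ of the experiment **identifiable** if $\Theta(\pi_\mu)=\Theta(\pi_{\mu'})$ for all indistinguishable $\mu$ and $\mu'$. This is necessary for $\Theta$ to be estimated consistently from the class probabilities and the barcodes of independently sampled parts.

**Corollary 5.1.** Let $\mathcal U$ be a family of parts.

1. **Continuous Quantities.** A weakly continuous $\Theta$ is identifiable iff $\Theta(\pi)$ depends only on the mean of $\pi$ and the numbers $\int h_w\,d\pi$.
2. **Bayes Risks.** For continuous $\varphi:\Delta\to\mathbb R$, the quantity $\int\varphi\,d\pi$ is identifiable iff $\varphi=h_w+p$ for a relation $w$ and a linear function $p$.

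Both statements remain true if identifiability is defined with congruent pairs.

*Proof.* Statement (1) and the sufficiency in (2) follow from Theorem 4.1, for either definition. Suppose that $\varphi$ lies outside the finite-dimensional space of the functions $h_w+p$. Then some signed measure on $\Delta$ annihilates this space but not $\varphi$. The space contains the constants, so the positive and negative parts of the measure have equal mass. After normalisation they satisfy Theorem 4.1(1) and give different integrals to $\varphi$. By (1), the quantity is not identifiable. ∎

For the merge of all classes, the identifiable Bayes risks are thus the multiples of the optimal cross-entropy, up to a linear function of the class probabilities. Accuracy is identifiable for no family of parts, since $\max_cv_c$ is not smooth in the interior of $\Delta$.

For this merge, Theorem 4.1 also shows that any two accuracies that occur with the same class probabilities and conditional entropy are approached by a congruent pair. In the worst case, the invariants therefore cannot narrow the range that entropy leaves for accuracy (see Feder and Merhav, 1994, for such ranges). That range can be almost the whole unit interval.

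**Corollary 5.2.** For every $\varepsilon>0$ there are a label set $C$ and two labelled laws on a unit sphere, congruent for the merge of all classes, with the following property. On the first law every classifier has accuracy below $\varepsilon$. On the second a linear probe has accuracy above $1-\varepsilon$.

*Proof.* Take an integer $k>\max\{1,1/\varepsilon\}$, and let $Y$ be uniform on $C=\{1,\dots,k\}^k$. Let $\pi$ be the experiment that reveals all coordinates of $Y$ except the last. It has conditional entropy $\log k$ and Bayes accuracy $1/k$. Let $\pi'$ reveal nothing with probability $1/k$ and all of $Y$ otherwise. It has conditional entropy $\frac1k\log k^k=\log k$ and Bayes accuracy at least $1-1/k$.

Apply Theorem 4.1(4). Bayes accuracy is weakly continuous, and a linear head whose softmax is the posterior attains it. ∎

The CIFAR-100 test of Melodia (2026) compares the score of a merge $J$ with the accuracy on the coarse labels $JY$. The experiment that reveals $JY$ and the experiment that reveals nothing have the same entropy in every fibre. So congruent representations can have coarse accuracies arbitrarily close to $1$ and to that of the best constant guess. What the defect of a merge measures is the separation of the fine classes inside each target object. This agrees with the exploratory association within superclasses reported in that paper.

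The obstruction depends on the class proportions being fixed. Retaining each point of class $c$ with probability $\theta_c$ changes $\mu$ into $(\theta_c\mu_c)_c$, and varying $\theta$ recovers every Bayes risk.

**Proposition 5.3.** Let $X$ satisfy the conditions of Theorem 3.3, and let $\mu$ be a labelled law on $X$. Its class probabilities and the function
$$
\Psi(\theta)=\lim_{t\downarrow0}\operatorname{Def}_t\bigl((\theta_c\mu_c)_c\bigr),\qquad\theta\in(0,1]^C,
$$
determine $\pi_\mu$.

*Proof.* By Theorem 3.3 and the homogeneity of $h$,
$$
\Psi(\theta)=\int\Bigl(\langle\theta,v\rangle\log\langle\theta,v\rangle-\sum_c\theta_cv_c\log(\theta_cv_c)\Bigr)\,d\pi_\mu(v).
$$
Let $\mathbf j$ be a multi-index of order $j$ with at least two nonzero entries. The derivative $\partial^{\mathbf j}_\theta$ kills the sum over $c$, so at $\theta=(1,\dots,1)$ one has
$$
\partial^{\mathbf j}\Psi=(-1)^j(j-2)!\int v^{\mathbf j}\,d\pi_\mu .
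$$
This gives all mixed moments. The remaining moments follow inductively from the class probabilities and the identity $v_c^{j+1}=v_c^j-\sum_{c'\neq c}v_c^jv_{c'}$ on $\Delta$. A measure on $\Delta$ is determined by its moments. ∎

## 6 Conclusion

The Kan comparison has an exact meaning on a population. Its defect in degree zero, accumulated over sample sizes, converges to the optimal held-out cross-entropy for every law on a space with bounded kissing numbers (Theorem 3.3). The entropies obtained in this way, together with the class probabilities, account for every continuous property of the prediction problem that the shapes of the parts determine (Theorem 4.1, Corollary 5.1). For a merge with independently sampled source and target, no other distance between the invariants, and no other isometry invariant, can turn the criterion into a consistent estimator of accuracy for all laws.

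The completeness theorem concerns the invariants of the parts taken one at a time. It does not cover statistics that use the maps between clouds in a common sample, such as the count of bichromatic spanning tree edges. It describes a closure, and its proof gives no bound on the size of the approximating tables. The estimator of Proposition 3.5 is not claimed to have an optimal rate, and Proposition 5.3 proves uniqueness without a stability estimate. We have run no experiments, so the behaviour of the cumulative defect on pretrained models at practical sample sizes remains to be measured.
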